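# State Aggregation for Control from Sublinear Transition Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A known state aggregation makes a large control problem small. When the aggregation has to be learned, existing methods need at least as many transitions as the number of states $p$. We show that control is polynomially cheaper. Given a simulator that can restart from visited states, every Markov decision process with a rank-$r$ transition kernel can be controlled near-optimally from $p^{2/3}$ transitions, up to a factor polynomial in the rank, the number of actions, the horizon, the inverse accuracy and $\log p$. No features, function class, anchor states or regularity conditions are needed, and the running time obeys the same bound. More generally, $N$ transitions for learning and $n\le N$ transitions per decision suffice when $nN^2\gtrsim p^2$. We prove a matching lower bound along this whole curve. In contrast, consistently estimating a single aggregation distribution requires $p^{1-o(1)}$ transitions.

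## 1 Introduction

State aggregation replaces the $p$ states of a system by a few meta-states [2]. If the aggregation is given, a near-optimal policy can be found with a number of simulated transitions that does not depend on $p$ [3]. For a black-box system it is not given. Duan, Ke and Wang [1] therefore proposed to learn it from transition data. Under an anchor state condition they estimated the aggregation and disaggregation distributions from $N$ transitions, with leading error $\sqrt{p/N}$ up to logarithms.

Such a guarantee is informative only when the transitions outnumber the states. By then the saving in $p$ is gone, because about $p$ transitions per action already solve a decision problem with no structure at all [4]. This leaves the motivating question open. *Does an aggregation that nobody has revealed to us reduce the dependence of control on the number of states?*

In this paper we show that it does, and we determine by how much. We consider methods that use $N$ simulated transitions for learning and $n\le N$ further transitions before each decision. Up to factors polynomial in the other parameters and in $\log p$, near-optimal control is possible exactly when
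$$nN^2\gtrsim p^2 .$$
At one end of this curve, $N=p$ and $n=1$, which is the regime where the model can be estimated. At the other end, $N=n=p^{2/3}$, and the method sees only a vanishing fraction of the states.

Our method does not identify the meta-states, and we prove that it could not do so at these sample sizes. It expresses transition distributions in terms of one another by counting coincidences between samples. Its output is a sparse function on the state space, and one-step lookahead on that function is near-optimal.

## 2 Related Literatures

Estimation of a low-rank or aggregated transition model requires $\Omega(p)$ samples, and this order is attained under regularity conditions [1, 5, 6]. Methods that exploit unknown low-rank value functions are also linear in $p$ [7]. Representation learning for low-rank decision processes replaces $p$ by the log-cardinality of a supplied model class [8, 9]. Without prior knowledge, that quantity is again at least of order $p$. Sparse sampling is independent of $p$ but exponential in the horizon [10]. The method of [11] needs a policy class and is exponential in the rank, and [12] studies how resets affect learning with a policy class. We know of no earlier bound for unrestricted low-rank models that is sublinear in $p$ and polynomial in everything else.

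The exponent $2/3$ is familiar from testing whether two distributions are equal [13, 14], and from an extension of that problem to mixtures [15]. Gerber and Polyanskiy [16] found the curve $nN^2\asymp p^2$ for assigning a sample to one of two unknown distributions. Our theorems show that multi-step control, including exploration, has the same dependence on $p$ as this one-step problem.

Several of our ingredients are borrowed:

- Our weighting is a smoothed form of the column normalization in [1], and it plays the role of flattening in [17].
- Collision estimates of spectral embeddings appear in graph clustering oracles [18], under cluster-structure assumptions.
- Growing a core set and restarting follows [3], where the features are known.
- Our lower bounds use a combination lock with hidden labels, as in [11], together with the heavy-element and moment-matching ideas of [13, 14].

The new steps are a collision-based regression that needs no conditioning assumption and can be checked during exploration, and a construction that hides collisions from a planner with adaptive resets.

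## 3 The State Aggregation Model

Consider a Markov decision process (MDP) with states $[p]$, actions $[A]$, start state $s_0$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. A *pair* $x=(s,a)$ has a reward $R(x)\in[0,1]$ and a next-state distribution $P_x\in\mathbb R^p$. Values are normalized to $[0,1]$:
$$J^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad Q^*(x)=(1-\gamma)R(x)+\gamma\langle P_x,J^*\rangle ,$$
where $J^*(s)=\max_aQ^*(s,a)$ is the optimal value.

**Assumption 1 (Low rank).** The vectors $P_x$ span a space of dimension at most $r$.

**Assumption 2 (Peak probability).** For a given $K\in[1,p]$, we have $P_x(y)\le1/K$ for all $x,y$.

Our main case is $K=1$, where Assumption 2 is vacuous. The analysis in [1] uses entries of order $1/p$, which corresponds to $K\asymp p$.

States are bare labels, and the system is accessed through a *local simulator* [3]. A query names an action and a state that has already been seen, initially only $s_0$. It returns $R(x)$ and an independent draw from $P_x$. An **$(N,n)$-method** makes at most $N$ queries in a learning stage. It then controls the system from $s_0$, making at most $n$ queries before each action. Its **loss** is $J^*(s_0)$ minus its expected normalized return, averaged over both stages.

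The model relates to other notions of aggregation as follows.

1. **Relation to soft aggregation.** A soft aggregation writes $P_x=\sum_{j=1}^rU_x(j)V_j$, with aggregation distributions $U_x$ and disaggregation distributions $V_j$. It implies Assumption 1. An *anchor* of meta-state $j$ is a state charged by $V_j$ alone. We do not assume that anchors exist, or that the factors are nonnegative.

2. **Relation to hard aggregation.** The aggregation is hard if every $U_x$ is a point mass. Our lower bound holds already in this case.

3. **Relation to lumpable models.** Lumpability alone gives no such saving. A deterministic binary tree with one rewarding absorbing leaf is lumpable into $O(\log p)$ blocks, but finding that leaf takes $\Omega(p)$ queries.

## 4 Sublinear State Aggregation Learning

We maintain a short list of *core pairs* $x_1,\dots,x_d$ and write $\Phi=[P_{x_1},\dots,P_{x_d}]$. The first pair is fictitious, with $P_{x_1}=e_{s_0}$, the point mass at $s_0$. A pair $x$ is described by a *code* $c\in\mathbb R^d$ with $P_x\approx\Phi c$. The code takes the place of the aggregation distribution.

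None of these vectors can be estimated from $o(p)$ samples. Regression, however, needs only their inner products, and these are collision rates. For positive weights $w$ with $\sum_yw(y)=2$, define
$$\langle u,v\rangle_w=\sum_y\frac{u(y)v(y)}{w(y)},\qquad\text{so that}\qquad\|v\|_1\le\sqrt2\,\|v\|_w. \tag{1}$$
We take $w$ to be an empirical frequency plus $1/p$. States of probability near $1/N$ are often missed, so $P_{x_i}(y)/w(y)$ can be as large as about $p/N$. An inner product computed from samples of sizes $n$ and $N$ then has variance about $p\,(p/N)/(nN)$. This is the source of the threshold.

The procedure uses batch sizes $M=\Lambda N$ and $M'=\Lambda n$. The parameters $\Lambda,\lambda,D,T,m$ are fixed in Appendix A.

---

**Algorithm 1** Learning a sparse value function

Start with the core $\{x_1\}$ and repeat the following round.

1. Draw three independent batches, each containing $M$ transitions from every core pair. Let $\Phi^\circ,\Phi',\Phi''$ be the resulting empirical versions of $\Phi$. Set
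$$w=\tfrac1p\mathbf 1+\tfrac1d\Phi^\circ\mathbf 1,\qquad\Omega=\operatorname{diag}(w)^{-1},\qquad\Psi=(\Phi'^\top\Omega\Phi''+\lambda I)^{-1}\Phi'^\top\Omega ,$$
with $\Psi=0$ if the inverse does not exist.

2. Define two subroutines, each using fresh samples.
   - *Encode $x$.* Return the average of $\Psi e_y$ over $M'$ draws $y\sim P_x$.
   - *Check $(x,c)$.* Reject if $\|c\|_2>10$. Otherwise form two independent empirical versions $v',v''$ of $P_x-\Phi c$, each using $M$ draws from each of the $d+1$ distributions. Reject if $\langle v',v''\rangle_w/\lambda+\|c\|_2^2>64$.

3. For $i\le d$, $0\le t<T$ and $j\le m$, draw $s_{itj}\sim P_{x_i}$. For every action $a$, encode $(s_{itj},a)$ as $c_{itj}(a)$ and check it. If any check rejects, append one rejected pair to the core and begin a new round. If this would make $d>D$, stop and output $g=0$.

4. Otherwise set $z^0=0\in\mathbb R^d$ and compute
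$$z_i^{t+1}=\frac1m\sum_{j=1}^m\operatorname{clip}_{[0,1]}\max_a\big\{(1-\gamma)R(s_{itj},a)+\gamma\langle c_{itj}(a),z^t\rangle\big\}.$$
Stop and output $g=\Psi^\top z^T$.

**Policy.** At state $s$, draw $M'$ successors under each action $a$. Choose the action that maximizes $(1-\gamma)R(s,a)$ plus $\gamma$ times the average of $g$ over those successors.

---

The function $g$ vanishes outside at most $DM$ states. It need not approximate $J^*$ pointwise, but it has nearly the same conditional expectations.

## 5 Main Statistical Results

We first state the upper bound.

**Theorem 1 (Control from sublinear data).** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$, and let the integers $1\le n\le N\le p$ satisfy*
$$nN\max(N,K)\ge p^2. \tag{2}$$
*Then Algorithm 1 is a $(\Gamma N,\Gamma n)$-method with loss at most $\varepsilon$, where $\Gamma=\operatorname{poly}(r,A,H,1/\varepsilon,\log p)$. It uses at most $\Gamma N$ arithmetic operations for learning and $\Gamma n$ per decision.*

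Next we show that condition (2) is necessary. The method in the following theorem may have unlimited computation and may keep memory between decisions.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $p$ be large, $r=\lceil2\log_2p\rceil+1$ and $1\le K\le p/(8r)$. Suppose $1\le n\le N$ and*
$$nN\max(N,K)\le c_0\,p^2/r^9. \tag{3}$$
*Then every $(N,n)$-method has loss at least $1/10$ on some $p$-state MDP with $A=2$ and $H=r-1$ that satisfies Assumptions 1 and 2. This MDP has a hard aggregation, and every $V_j$ puts mass at least $0.99$ on its anchors.*

Finally, identifying the aggregation is harder than using it. For a rank-two chain, a factorization with two anchored meta-states is unique up to relabeling, because $V_1,V_2$ are the endpoints of the segment of distributions in the row space.

**Theorem 3 (Identification needs nearly linear data).** *Let $k\ge2$ be an integer and let $p$ be large and even. Consider rank-two Markov chains with uniform stationary distribution, entries at most $2/p$, and two meta-states that each have anchor mass at least $1/4$. Suppose a procedure draws at most $\frac14p^{1-1/(k+1)}$ transitions, from states of its choice. On some such chain, with probability greater than $1/3$, it fails to estimate the aggregation distribution of a given state within $1/(10k^2)$ in maximum norm, even up to relabeling.*

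**Remark (Optimality).** With a single budget $N=n$, the complexity is $\min\{p^{2/3},\,p/\sqrt K\}$. This is $p^{2/3}$ in general and $\sqrt p$ for nearly flat distributions. On the instances of Theorem 2 the factor $\Gamma$ is polylogarithmic, so the two theorems match up to logarithms. Hence no bound polynomial in $r$ and $H$ has a smaller exponent of $p$. Some growth of $H$ in Theorem 2 is unavoidable, by [10].

**Remark (Comparison with existing bounds).** Taking $n=K=1$ in Theorem 2 shows that a method making no queries at decision time needs $p/\operatorname{polylog}p$ transitions. The linear sample sizes in [1, 5, 6] are therefore natural for methods that output a table. Theorem 3 shows that even with resets, consistent estimation of one aggregation distribution needs $p^{1-o(1)}$ transitions.

**Remark (What remains open).** The polynomial $\Gamma$ is large and we have not optimized it. As in [1], the rank assumption is exact. Theorem 2 is proved for local simulators, and does not cover queries at states never seen.

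## 6 Summary

An unknown state aggregation reduces the data needed for control from $p$ to $p^{2/3}$, and no further if the other parameters are to enter polynomially. The same analysis gives the full trade-off between learning and decision-time simulation. The gain comes from comparing transition distributions without estimating them. The sharp dependence on $r$ and the cost of misspecification are natural next questions.

# Appendices

## A Rationale of Algorithm 1

We may assume $r\le p$. Unmarked norms are Euclidean or operator norms. For a sufficiently large absolute constant $C$, set
$$\lambda=\Big(\frac{\varepsilon}{CH^2}\Big)^2,\quad D=\Big\lceil Cr\log\frac p\lambda\Big\rceil,\quad T=\Big\lceil H\log\frac{CH}\varepsilon\Big\rceil,\quad\tau=\frac{\varepsilon}{CH^2\sqrt D},\quad m=\Big\lceil\tau^{-2}\log\frac{CD^2T}\varepsilon\Big\rceil,$$
$$\delta=\frac{\varepsilon}{CD^2mTA},\quad L=2D+8\log\frac{pD}\delta,\quad\theta=\frac{\lambda^4\delta^2}{CD^2},\quad\Lambda=\Big\lceil\frac L\theta\Big\rceil,\quad\kappa=\frac{Lp}{\max(N,K)}.$$
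Then $\kappa\ge L$ and $M\ge M'$. Condition (2) gives $p/\max(N,K)\le nN/p\le n$, so
$$\frac\kappa{M'}\le\theta,\qquad\frac{p\kappa}{MM'}\le\theta. \tag{4}$$

Fix a round and condition on its core. Put $S=\Phi^\top\Omega\Phi+\lambda I$, and measure the quality of a code by
$$\rho_x(c)=\big(\|P_x-\Phi c\|_w^2/\lambda+\|c\|^2\big)^{1/2}.$$
The triangle inequality gives
$$\rho_x(c)\le\rho_x(u)+\|S^{1/2}(c-u)\|/\sqrt\lambda. \tag{5}$$

### A.1 Regression from collisions

**Lemma 1.** *With probability at least $1-4\delta$ over Step 1, the following hold.*

1. *$P_{x_i}\le\kappa w$ entrywise for all $i\le d$.*
2. *$\rho_x(\Psi P_x)\le5\min_u\rho_x(u)$ for every pair $x$.*
3. *$\frac\kappa{M'}\sum_yw(y)\|S^{1/2}\Psi e_y\|^2\le8D\theta/(\lambda\delta)$.*

*Proof.* Claim 1 holds for $i=1$ because $w(s_0)\ge1/d$. For $i\ge2$ and $K\ge N$, it follows from $w\ge1/p$ and Assumption 2. Now let $K<N$. Entries below $L/M$ are at most $(pL/M)w\le\kappa w$. By the Chernoff bound, each larger entry is at most twice its value in $\Phi^\circ$, except with probability $e^{-L/8}\le\delta/(pD)$. It is then at most $2dw\le\kappa w$. Condition on $w$ and on claim 1.

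Define
$$F=S^{-1/2}\Phi'^\top\Omega,\qquad F_0=S^{-1/2}\Phi^\top\Omega,\qquad\sigma^2=\sum_yw(y)\|Fe_y\|^2=\operatorname{tr}(S^{-1}\Phi'^\top\Omega\Phi').$$
The columns of $\Phi'$ are independent and $1/w\le p$. Hence $\mathbb E\,\Phi'^\top\Omega\Phi'\preceq\Phi^\top\Omega\Phi+(p/M)I$, and $\mathbb E\sigma^2\le D(1+p/(\lambda M))$. By Markov's inequality and (4), except with probability $\delta$,
$$\kappa\sigma^2/M'\le2D\theta/(\lambda\delta). \tag{6}$$

Given $\Phi'$, column $i$ of $F(\Phi''-\Phi)$ is a centered average of $Fe_y$ over $M$ draws from $P_{x_i}$. Its mean squared norm is at most $\kappa\sigma^2/M$. Sum over the columns and use (6). Except with further probability $32D^2\theta/(\lambda^2\delta)\le\delta$,
$$\|F(\Phi''-\Phi)\|\le\sqrt\lambda/4. \tag{7}$$

Let $\mathcal L$ be the span of all $P_x$ and $e_{s_0}$. Its dimension is at most $r+1\le D$. For fixed $v$, each coordinate of $(\Phi'-\Phi)^\top\Omega v$ is centered with variance at most $\kappa\|v\|_w^2/M$. Sum over a $w$-orthonormal basis of $\mathcal L$ and use $S\succeq\lambda I$. Except with probability $16D^2\theta/\lambda\le\delta$,
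$$\|(F-F_0)v\|\le\|v\|_w/4\qquad\text{for all }v\in\mathcal L. \tag{8}$$

Assume (6)–(8). The definition of $S$ gives $\|\Phi S^{-1/2}u\|_w\le\|u\|$ and $\|F_0v\|\le\|v\|_w$. Therefore
$$B:=S^{-1/2}(\Phi'^\top\Omega\Phi''+\lambda I)S^{-1/2}=I+F(\Phi''-\Phi)S^{-1/2}+(F-F_0)\Phi S^{-1/2}$$
satisfies $\|B-I\|\le1/2$. Since $S^{1/2}\Psi=B^{-1}F$, claim 3 follows from (6).

For claim 2, fix $u$ and write $P_x=\Phi u+v$, so that $v\in\mathcal L$. Then
$$S^{1/2}(\Psi P_x-u)=B^{-1}\big[F(\Phi-\Phi'')u+Fv-\lambda S^{-1/2}u\big].$$
Its norm is at most $\frac52(\sqrt\lambda\|u\|+\|v\|_w)\le4\sqrt\lambda\,\rho_x(u)$. Now apply (5). ∎

### A.2 Encoding and checking

Put $\mu=\lambda/p^2$. Call a pair $x$ *spanned* if
$$P_x^\top(\mu I+\Phi\Phi^\top)^{-1}P_x=\min_u\big\{\|u\|^2+\|P_x-\Phi u\|^2/\mu\big\}\le1. \tag{9}$$
This notion does not involve the random weights, so it can measure progress across rounds. In the next two lemmas we condition on an outcome of Step 1 that satisfies Lemma 1.

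**Lemma 2.** *The code $c$ of a spanned pair $x$ satisfies $\rho_x(c)\le6$ with probability at least $1-\delta$.*

*Proof.* Let $u$ attain the minimum in (9), and put $v=P_x-\Phi u$. Since $\|v\|_w^2\le p\|v\|^2$, we have $\rho_x(u)\le1$. Thus $\rho_x(\Psi P_x)\le5$. Also $|v(y)|\le1/p\le w(y)$, so $P_x\le(\sqrt D\kappa+1)w\le2\sqrt D\kappa w$. Claim 3 of Lemma 1 gives
$$\mathbb E\|S^{1/2}(c-\Psi P_x)\|^2\le16D^{3/2}\theta/(\lambda\delta)\le\lambda\delta .$$
Markov's inequality and (5) finish the proof. ∎

**Lemma 3.** *Fix any pair $x$ and any $c$. With probability at least $1-\delta$, the check accepts if $\rho_x(c)\le6$ and rejects if $\rho_x(c)>10$.*

*Proof.* We may assume $\|c\|\le10$. Let $v=P_x-\Phi c$. The vectors $v',v''$ are independent, with mean $v$ and covariance $\Sigma\preceq\operatorname{diag}(u)/M$, where
$$u=P_x+\sum_ic_i^2P_{x_i}\le|v|+\sum_i(|c_i|+c_i^2)P_{x_i}.$$
The coefficients in the last sum total at most $b=110\sqrt D$. Using $w\ge1/p$, $P_{x_i}\le\kappa w$ and $\|P_{x_i}\|_w^2\le\kappa$, we obtain
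$$\max_y\frac{u(y)}{w(y)}\le\sqrt p\,\|v\|_w+b\kappa,\qquad\sum_y\frac{u(y)^2}{w(y)^2}\le2p\big(\|v\|_w^2+b^2\kappa\big).$$
The statistic $\langle v',v''\rangle_w$ has mean $\|v\|_w^2$ and variance $2v^\top\Omega\Sigma\Omega v+\operatorname{tr}\big((\Omega\Sigma)^2\big)$. With $\nu=\max(\|v\|_w^2,\lambda)$, inequality (4) gives
$$\frac{\operatorname{Var}\langle v',v''\rangle_w}{\nu^2}\le\frac{2\sqrt p}{M\sqrt\lambda}+\frac{2b\kappa}{M\lambda}+\frac{2p}{M^2\lambda}+\frac{2b^2p\kappa}{M^2\lambda^2}\le\frac{8b^2\sqrt\theta}{\lambda^2}\le\frac\delta{16}.$$
By Chebyshev's inequality, with probability at least $1-\delta$ the tested quantity is within $\frac14\max(\rho_x(c)^2,1)$ of $\rho_x(c)^2$. It is then at most $45$ in the first case and at least $75$ in the second. ∎

## B Proof of Theorem 1

There are at most $D$ rounds, each with at most $DmTA$ encodings and checks. All empirical distributions can be stored as sparse lists. This gives the bounds on queries and operations.

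**A good event.** Call $(x,c)$ *valid* if $\rho_x(c)\le10$. Within a round, condition on Step 1. Let $q(s)$ be the probability that encoding $(s,a)$ for every $a$ produces some invalid code. Define $z^t$ by Step 4 whether or not the checks accept, and put
$$f_t(s)=\mathbb E\operatorname{clip}_{[0,1]}\max_a\big\{(1-\gamma)R(s,a)+\gamma\langle c(a),z^t\rangle\big\},$$
where the expectation is over fresh codes $c(a)$ at $s$. The samples with index $t$ are independent of $z^t$. By Hoeffding's inequality,
$$\|z^{t+1}-\Phi^\top f_t\|_\infty\le\tau\qquad(0\le t<T), \tag{10}$$
and each $\langle P_{x_i},q\rangle$ exceeds the observed fraction of states $s_{i0j}$ with an invalid code by at most $\tau$. Over all rounds, these statements fail with probability at most $3D^2Te^{-2m\tau^2}\le3\varepsilon/C$.

The conclusions of Lemmas 1–3 hold at every use, except with probability $D(4+2DmTA)\delta\le6\varepsilon/C$. Assume from now on that none of these failures occurs.

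**Termination.** By Lemmas 2 and 3, a rejected pair is not spanned. By (9) and the matrix determinant lemma, appending it at least doubles $\det(I+\Phi\Phi^\top/\mu)$. The matrix $\Phi$ has rank at most $r+1$ and columns of norm at most one. Rejections in $D$ rounds would therefore give
$$2^D\le\big(1+(D+1)/\mu\big)^{r+1},$$
which is false for our choice of $D$. So some round reaches Step 4. In that round all sampled codes are valid, and hence $\|\Phi^\top q\|_\infty\le\tau$.

**Accuracy of the values.** Let $(x,c)$ be valid, let $f\in[0,1]^p$, and suppose $\|z-\Phi^\top f\|_\infty\le\tau$. By (1),
$$|\langle c,z\rangle-\langle P_x,f\rangle|\le\|c\|_1\tau+\|P_x-\Phi c\|_1\le10\sqrt D\tau+15\sqrt\lambda=:\eta, \tag{11}$$
where $\eta=25\varepsilon/(CH^2)$. Taking $f=q$ and $z=0$ gives
$$\langle P_x,q\rangle\le\eta. \tag{12}$$
Thus a pair with a valid code leads, with high probability, to a state whose codes are again valid. This holds even for pairs that were never sampled.

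Let $E_t$ be the supremum of $|\langle c,z^t\rangle-\langle P_x,J^*\rangle|$ over valid $(x,c)$, including $x=x_1$. Then $E_0\le1$, and the Bellman equation gives $|f_t-J^*|\le\gamma E_t+q$ entrywise. By (10)–(12), $E_{t+1}\le\gamma E_t+2\eta$. Hence
$$E_T\le\gamma^T+2H\eta\le51\varepsilon/(CH).$$

**Accuracy of the policy.** Averaging $g$ over $M'$ successors gives $\langle c,z^T\rangle$ for a fresh code $c$. When all codes at $s$ are valid, the chosen action $a$ therefore satisfies $J^*(s)-Q^*(s,a)\le2E_T$.

Let $\pi$ be the resulting stationary randomized policy and let $\Delta=J^*-J^\pi$. Let $\bar\Delta$ be the largest value of $\langle P_x,\Delta\rangle$ over pairs that admit a valid code. Bounding the loss by one when some code is invalid, we get
$$\Delta(s)\le q(s)+2E_T+\gamma\bar\Delta .$$
By (12), $\bar\Delta\le H(\eta+2E_T)\le127\varepsilon/C$. The pair $x_1$ has the valid code $(1,0,\dots,0)$, so $\Delta(s_0)\le\bar\Delta$. After adding the failure probabilities, the loss is at most $136\varepsilon/C\le\varepsilon$. ∎

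## C Proof of Theorem 2

### C.1 A random MDP

Put $h=r-1$ and $\gamma=1-1/h$, and define
$$\zeta=\frac1{1000r},\qquad\ell=\frac p{4r},\qquad\alpha=2000rN,\qquad\beta=2000rn,\qquad k=\max(K,\alpha).$$
For small $c_0$, condition (3) gives $\beta\le\alpha\le k\le\ell/2$.

Every state other than $s_0$ has a *type* $(j,b)$, with *class* $j\in\{0,\dots,h\}$ and hidden bit $b\in\{0,1\}$. The actions are $0$ and $1$, and the meta-states are $0,\dots,h$. Pairs are assigned to meta-states as follows.

- Both actions at $s_0$ go to meta-state $1$.
- At type $(j,b)$ with $1\le j<h$, action $b$ goes to $j+1$ and the other action goes to $0$.
- At classes $0$ and $h$, both actions go to $0$ and $h$ respectively.

The reward is one in class $h$ and zero elsewhere.

For each type $(j,b)$, independently create two kinds of states.

- There are $\operatorname{Poisson}(\ell/2)$ *anchors*. Each has weight $1/\ell$ under meta-state $j$ and weight zero under the others.
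- There are $\operatorname{Poisson}(k/2r)$ *hubs*. Each has weight $\zeta/k$ under every meta-state.

Let $V_j$ be proportional to the weights under $j$. Hubs occur in every type so that a collision is ambiguous even when the types involved are known.

Call the population *good* if every class has between $\ell/2$ and $2\ell$ anchors and there are at most $2k$ hubs. By Chebyshev's inequality this has probability at least $0.99$ for large $p$. A good population has at most $p$ states, counting $s_0$. Pad it with unreachable states of class $0$, and label all states except $s_0$ by a uniformly random permutation.

Each $V_j$ then has entries at most $\max(2/\ell,2\zeta/k)\le1/K$ and hub mass at most $4\zeta$. So the MDP has all the stated properties. Playing the hidden bits shows that
$$J^*(s_0)\ge(\gamma^h-\gamma^{2h})(1-8h\zeta)\ge0.18 .$$
A reward at time $t$ requires either that $s_h$ has class $h$, or that one of $s_1,\dots,s_t$ is a hub. Any method therefore has expected return at most
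$$\Pr(s_h\text{ has class }h)+4h\zeta .$$
It suffices to show that this probability, averaged over good populations and labelings, is at most $0.03$.

### C.2 Drawing the samples in advance

For each meta-state $j$ form a *learning list* and a *decision list*. A state appears in the first a Poisson number of times, with mean $\alpha$ times its weight under $j$. The second is formed in the same way with $\beta$. The counts are independent, and each list is randomly ordered. Given the population, each list is an i.i.d. sample from $V_j$ of Poisson length.

Answer each learning query with the next entry of the appropriate learning list. Use the decision lists for the decision-time queries and the actual transitions up to time $h$. These number at most $h(n+1)\le2rn$. Give each state a uniformly random unused label when it first appears, and stop if a list runs out.

For a good population this experiment reproduces the true interaction until it stops. By Chebyshev's inequality, it stops early with probability at most $2r\cdot8/\beta\le0.008$. Let $\mathcal E$ be the event that it does not stop early and $s_h$ has class $h$.

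The *record* of a state consists of its type and its $2r$ counts. It does not say whether the state is an anchor or a hub. The experiment is a randomized function of the multiset of records whose counts are not all zero.

Define an *ideal experiment* by one change. In decision list $j$, replace all anchor entries by $\operatorname{Poisson}(\beta)$ *fresh* states. Each fresh state occurs only once, has class $j$, and has an independent uniform bit. Hub counts and learning lists are unchanged.

### C.3 The two experiments are close

By Poisson marking, the numbers of states with each record are independent Poisson variables. Write their means as $\pi$ in the real experiment and $\pi'$ in the ideal one. The Hellinger affinity is $\exp\big(-\frac12\sum(\sqrt\pi-\sqrt{\pi'})^2\big)$, so
$$\mathrm{TV}^2\le\sum\frac{(\pi-\pi')^2}{\max(\pi,\pi')}. \tag{13}$$

Fix a type of class $j$. The means differ only at records with $i$ occurrences in learning list $j$, $i'$ occurrences in decision list $j$, and none elsewhere. Put $\xi=\alpha/\ell$ and $\omega=\beta/\ell\le\xi$. In the real experiment, anchors contribute
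$$\frac\ell2\,e^{-\xi-\omega}\frac{\xi^i\omega^{i'}}{i!\,i'!}.$$
In the ideal experiment, anchors contribute $\frac\ell2e^{-\xi}\xi^i/i!$ at $(i,0)$, and fresh states contribute $\ell\omega/2$ at $(0,1)$. In both experiments hubs contribute the same amount. Since $r(\alpha+\beta)\zeta/k\le0.002$, that amount is at least
$$\frac k{4r}\,\frac{(\alpha\zeta/k)^i(\beta\zeta/k)^{i'}}{i!\,i'!}. \tag{14}$$

The records $(i,0)$ with $i\ge1$ contribute at most $\frac\ell2\xi\omega^2$ to (13). The record $(0,1)$ contributes at most $\frac\ell2\omega(2\xi)^2$. Together these are at most $3\alpha^2\beta/\ell^2$.

For the remaining records, use (14) in the denominator. Put $X=\alpha k/(\zeta\ell^2)$ and $Y=\beta k/(\zeta\ell^2)$. By (3), $Y\le X\le1$ for small $c_0$. These records contribute at most
$$\frac{r\ell^2}k\sum_{i'\ge1,\ i+i'\ge2}\frac{X^iY^{i'}}{i!\,i'!}=\frac{r\ell^2}k\big(e^X(e^Y-1)-Y\big)\le\frac{4r\ell^2}kXY=\frac{4r\alpha\beta k}{\zeta^2\ell^2}.$$
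Summing over the $2r$ types gives
$$\mathrm{TV}^2\le\frac{10r^2\alpha\beta k}{\zeta^2\ell^2}=O\Big(\frac{r^9\,nN\max(N,K)}{p^2}\Big).$$
For small $c_0$, the total variation distance is therefore at most $0.01$.

### C.4 The ideal experiment is hard

Condition on the hubs and the learning lists, and extend the decision lists to infinite i.i.d. sequences. Let $W$ be the total hub weight, so that $\mathbb EW=\zeta$. A draw from any decision list is fresh with probability $1/(1+W)$, and is otherwise a uniformly chosen hub. This law is the same for all lists, so all these outcomes can be generated from a single stream. In particular, one of $s_1,\dots,s_h$ is a hub with probability at most $h\zeta$.

Call a state *rooted* if it descends from $s_0$ through decision-list draws that were all fresh. The hidden bits of rooted states affect the observations only through rewards at rooted states. These rewards are zero until a rooted state of class $h$ has been drawn, and the first such state has depth $h$.

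Run the experiment with all rewards at rooted states replaced by zero. This run is independent of their bits and creates at most $2rn$ rooted states. Each rooted state at depth $h$ has class $h$ with probability $2^{-(h-1)}$. The modified and original runs agree until such a state appears. Since $n\le p$ and $2^h\ge p^2$, for large $p$,
$$\Pr_{\rm ideal}(\mathcal E)\le h\zeta+2rn\,2^{-(h-1)}\le0.002 .$$
In the true interaction, given a good population, $s_h$ therefore has class $h$ with probability at most $(0.002+0.01+0.008)/0.99<0.03$. ∎

## D Proof of Theorem 3

Index the states by $(j,\sigma)\in[p/2]\times\{\pm1\}$. Given $a\in(0,1]$ and numbers $t_j\in[-a,a]$, define
$$P_{(i,\sigma)}(j,\sigma')=\frac{1+\sigma\sigma't_j}p,\qquad V_\pm(j,\sigma')=\frac{1\pm\sigma't_j/a}p,\qquad U_{(i,\sigma)}(\pm)=\frac{1\pm\sigma a}2 .$$
Then $P=UV^\top$ is doubly stochastic, with entries at most $2/p$. Every $j$ with $t_j=a$ supplies an anchor of mass $2/p$ to each meta-state. The larger entry of every aggregation distribution is $(1+a)/2$.

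Let $a_0=1/2$ and $a_1=(1+k^{-2})/2$. Take the nodes $\xi_i=a_0\cos(i\pi/k)$ for $0\le i\le k$, and let $l_i$ be the value at $a_1$ of the $i$th Lagrange basis polynomial. Then $\sum_il_i=1$, and $l_i$ has sign $(-1)^i$. Interpolating the Chebyshev polynomial $T_k(\cdot/a_0)$ gives
$$\sum_i|l_i|=T_k(1+k^{-2})\le\cosh\sqrt2<2.2 .$$
Hence $Z=\sum_il_i^+\le1.6$, where $l_i^\pm$ are the positive and negative parts. Define the probability measures
$$\nu_0=\frac12\delta_{a_0}+\frac1{2Z}\sum_il_i^+\delta_{\xi_i},\qquad\nu_1=\frac12\delta_{a_0}+\frac1{2Z}\Big(\delta_{a_1}+\sum_il_i^-\delta_{\xi_i}\Big).$$
They have the same moments up to order $k$. For $b\in\{0,1\}$, the measure $\nu_b$ is supported in $[-a_b,a_b]$ and has an atom of mass at least $0.3$ at $a_b$.

Under hypothesis $b$, take $a=a_b$ and draw the $t_j$ independently from $\nu_b$. The chain belongs to the stated class with probability $1-o(1)$.

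Whatever state is queried, the returned index $j$ is uniform. Among $N\le\frac14p^{1-1/(k+1)}$ draws, some index occurs more than $k$ times with probability at most
$$\binom N{k+1}\Big(\frac2p\Big)^k\le\frac{N^{k+1}}{p^k}\le\frac1{16}.$$
The likelihood of any other transcript is a polynomial of degree at most $k$ in each $t_j$, so it has the same expectation under both hypotheses. The two transcript laws are therefore within $1/16$ in total variation.

The two values of $(1+a)/2$ differ by $1/(4k^2)$, so no output is accurate under both hypotheses. The two success probabilities thus sum to at most $17/16$. Success with probability $2/3$ throughout the class would make this sum at least $4/3-o(1)$, a contradiction. ∎
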